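# Multiscale Stable Probability Weighting

Claude

*Autonomous unpublished manuscript*

### Minimax Rates for Contrasts of Multivalued Treatments with Smooth Propensity Scores or Arbitrary Overlap

**Abstract.** A contrast of several treatments can be much smoother than the responses that form it. I determine how well a contrast of $J$ treatments can be estimated at a point in two settings. In both, treatment is unconfounded, outcomes are bounded, the responses are $\beta$-Hölder on $[0,1)^d$ with $\beta\le1$, and the contrast is constant or $\gamma$-Hölder with $\gamma\ge\beta$. In the first setting, overlap is strict, the propensity scores are $\alpha$-Hölder with $0\le\alpha\le1$, and the covariate distribution is known and regular. At the least favorable such distribution, the minimax risk is $n^{-\rho}$ up to logarithms, with $\rho$ explicit for every $J$. For $J\ge3$, this exponent is smaller than the binary one exactly when $2+d/\gamma<d(\beta-2\alpha)/\{\beta(\alpha+\beta)\}$. In the second setting, the contrast is constant or $\gamma\le1$, and the joint law of covariates and treatment is unrestricted. A matching interval then has finite-sample coverage, and its expected length is minimax up to a constant in a factor-two neighborhood of every such law.

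## 1 Introduction

Inverse probability weighting divides by quantities that may be small and must be estimated, a weakness known since Basu (1971). Karapakula (2023) proposes to clear the denominators instead. For a contrast of $J$ treatments, his "Stable Probability Weighting" multiplies the estimating equation by the product of the $J$ propensity scores (his Section 4.3). For two treatments, he also estimates the resulting equation without bias from pairs of units in fine strata (his Theorem 5.4). He does not study how accurate any procedure can be. The question matters for factorial interactions, for curvature in a dose, and for differences in differences with repeated cross sections (Nie, Lu and Wager, 2019), all of which involve at least three groups.

In this paper, I answer that question for responses that are Lipschitz or rougher. Let $\alpha$, $\beta$ and $\gamma$ be the smoothness of the propensity scores, the responses and the contrast. Suppose that $\alpha,\beta\le1$, that overlap is strict, and that the covariate distribution is known and regular in the sense of Section 2. If $\beta>2\alpha$, the minimax exponent is

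$$
\rho=\min\left\{\frac1{2+\frac d\gamma},\ \ \frac2{2+\frac d\gamma+\frac d{\alpha+\beta}},\ \ \min_{3\le j\le J}\frac j{2+\frac d\gamma+d\,\frac{j-1-\alpha/\beta}{\beta+(j-2)\alpha}}\right\}.
$$

If $\beta\le2\alpha$, only the first two terms are present.

Those two terms form the binary exponent of Kennedy, Balakrishnan, Robins and Wasserman (2024), which depends on the nuisance functions only through $\alpha+\beta$. Gao and Han (2020) study two treatments without propensity smoothness, and track a bound on the density ratio. Hou and Li (2026) treat uniform and rough covariate densities, and Liu and Neykov (2026) treat global losses. All of these results concern binary treatments. The remaining terms above are not symmetric in $\alpha$ and $\beta$. They arise because fluctuations of the propensity scores at one scale interact with fluctuations of the responses at a coarser scale.

In Section 3, I construct an estimator that attains $\rho$ up to logarithms. It uses a product-weighted equation at coarse scales and a local expansion at fine scales. The expansion follows the higher-order influence functions of Robins et al. (2008, 2017), and the truncation across scales goes back to Kerkyacharian and Picard (1996). The new steps are the switch between the two equations and a recentering of each fine-scale term at its own scale.

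In Section 4, I prove the matching lower bound. Mixture bounds of this kind are due to Robins et al. (2009) and Kennedy et al. (2024), from whom I take the use of covariate distributions with gaps. Moment matching follows Lepski, Nemirovski and Spokoiny (1999); Zeng et al. (2024) apply it to treatment effects. My priors have two levels and match moments on a pair of algebraic curves.

Limited overlap is the subject of Section 5. Earlier work includes Khan and Tamer (2010), Lee and Weidner (2021) and Dorn (2025). Rothe (2017) and Armstrong and Kolesár (2021) obtain finite-sample intervals by conditioning on the treatments, a step that Karapakula (2023) questions. For a constant contrast or $\gamma\le1$, I show that a conditional interval is also optimal unconditionally, up to a constant, whenever the law of covariates and treatment is known only within a factor of two. This holds at every such law. The interval uses caliper matching across all arms (see Scotina and Gutman, 2019, for such algorithms).

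I do not determine the rates for nuisance smoothness above one. Nor do I treat $\alpha>0$ together with limited overlap or an unknown covariate distribution.

## 2 Observational Setup and Parameters of Interest

Let $\mathbb W=\{1,\dots,\bar J\}$ be the treatment states and let $X\in[0,1)^d$. Write $Y^*_w$ for the potential outcomes, $p_w(x)=\mathbb P\{W=w\mid X=x\}$ and $\mu_w(x)=\mathbb E[Y_w^*\mid X=x]$.

**Definition 2.1 (Conditional Average Contrast).** Fix $2\le J\le\bar J$ and nonzero constants $\kappa_1,\dots,\kappa_J$. The contrast is $\theta=\sum_{w\le J}\kappa_w\mu_w$. The target is $\theta(x_0)$ at a given point $x_0\in[0,1)^d$.

Distances are in the supremum norm. For $0\le s\le1$, let $\mathcal H(s)$ contain the functions with $|g(x)-g(x')|\le\|x-x'\|^s$. Thus $\mathcal H(0)$ does not restrict a propensity score. For $s>1$, it contains the functions whose derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by one, with those of top order in $\mathcal H(s-\lceil s\rceil+1)$. The class $\mathcal H(\infty)$ consists of the constants, and $1/\infty=0$.

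**Assumption 2.1 (Sampling and Responses).** The observations $(Y_i,X_i,W_i)_{i\le n}$ are i.i.d., with $Y=Y_W^*$, $|Y_w^*|\le1$, and $Y^*_w$ independent of $W$ given $X$. Moreover, $|\mu_w|\le1$, $\mu_w\in\mathcal H(\beta)$ and $\theta\in\mathcal H(\gamma)$, where $0<\beta\le1$ and $\beta\le\gamma\le\infty$.

Sections 3 and 4 also use the next assumption, with a fixed $c_0\in(0,8^{-d}]$.

**Assumption 2.2 (Smooth Propensity Scores and Regular Covariates).** For each $w$, $p_w\ge1/(2\bar J)$ and $p_w\in\mathcal H(\alpha)$, where $0\le\alpha\le1$. The law $F$ of $X$ is known and *regular*, meaning that:

- its density is at most $1/c_0$;
- each dyadic cube $Q$ has $F(Q)=0$ or $F(Q)\ge c_0|Q|$;
- the dyadic cubes containing $x_0$ have positive mass.

Every density between $c_0$ and $1/c_0$ is regular. Let $R_n(F)$ be the minimax value of $\mathbb E|\hat\theta-\theta(x_0)|$ under both assumptions. Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, and the generic constants $c,C,K$, depend only on $(d,\bar J,\kappa,\alpha,\beta,\gamma,c_0)$.

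**Definition 2.2 (The Exponent).** Put $A=2+d/\gamma$, $\tau=\alpha/\beta$, and

$$
D_1=0,\qquad D_2=\frac1{\alpha+\beta},\qquad D_j=\frac{j-1-\tau}{\beta+(j-2)\alpha}\quad(j\ge3),\qquad \rho_j=\frac j{A+dD_j}.
$$

Let $\rho=\min_{j\le J}\rho_j$ if $\beta>2\alpha$, and $\rho=\min(\rho_1,\rho_2)$ otherwise. Let $j^*$ be the smallest index attaining the minimum.

**Proposition 2.1 (Properties of the Exponent).**

(i) If $\beta>2\alpha$, then $k/(\beta+k\alpha)\le D_{k+1}$ for all $k\ge1$.

(ii) If $j^*=2$, then $\rho d>\alpha+\beta$. If $j^*\ge3$, then $\rho d(1-\tau)>\beta+(j^*-2)\alpha$.

(iii) For $J\ge3$, $\rho<\min(\rho_1,\rho_2)$ if and only if $A<d(1-2\tau)/(\alpha+\beta)$.

*Proof.* Part (i) is an equality for $k=1$ and reduces to $\tau\le1-1/k$ for $k\ge2$.

For $j=j^*\ge2$, we have $\rho(A+dD_j)=j$ and $\rho(A+dD_{j-1})<j-1$, so $\rho d(D_j-D_{j-1})>1$. This proves (ii) for $j=2$. For $j\ge3$, part (i) with $k=j-2$ gives $D_j-D_{j-1}\le(1-\tau)/\{\beta+(j-2)\alpha\}$, which completes (ii).

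The inequality in (iii) is equivalent to $\rho_2d(1-\tau)>\alpha+\beta$. It implies $\beta>2\alpha$ and $\rho_3<\rho_2<\rho_1$. The converse follows from (ii). ∎

**Example 2.1.** Take a constant contrast and $d=10$. With $(\alpha,\beta)=(1,1/4)$, the exponent is $1/5$ for every $J$. With $(\alpha,\beta)=(1/4,1)$, it is $1/5$ for $J=2$ but $3/16$ for every $J\ge3$.

## 3 Multiscale Stable Probability Weighting

In this section and the next, $n$ is large, $\varepsilon=n^{-\rho}$ and $L=\log_2(1/\varepsilon)$. A dyadic cube has *level* $s$ if its side is $2^{-s}$. Let $g^{[s]}(x)$ be the $F$-average of $g$ over the level-$s$ cube containing $x$, and put $\Delta^sg=g^{[s]}-g^{[s-1]}$. Cubes of mass zero are ignored.

The *base level* is $s_0=\lfloor(\log_2n)/d\rfloor$. The *window* $\mathcal B$ is the cube of level $\lfloor L/\gamma\rfloor$ that contains $x_0$. Divide it into cubes $U$ of level $\lfloor L/\gamma\rfloor+K_0$, with a constant $K_0$ chosen in Theorem 3.1. Since $\rho A\le1$, this level is below $s_0$ for large $n$. Write $\langle g\rangle_U$ for the $F$-average of $g$ over $U$.

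### 3.1 Products of Stratum Averages

Put $m_w=p_w\mu_w$. The functions $p_w$ and $m_w$ are the regressions of $\mathbb I\{W=w\}$ and $Y\,\mathbb I\{W=w\}$ on $X$. Define

$$
B_k=\frac1d\Big(\frac{k+1}\rho-A\Big),\qquad k\ge0 .
$$

These numbers are nonnegative and increasing. The definition of $\rho$ gives

$$
B_k\ge\tfrac{k+1}2D_2\quad(k\ge1),\qquad\qquad B_k\ge D_{k+1}\quad(1\le k\le J-1,\ \beta>2\alpha). \tag{3.1}
$$

**Definition 3.1 (Stable Product).** A stable product is a quantity $\langle\prod_ig_i^{[r_i]}\rangle_U$ with a bounded number of factors and levels $r_i\ge s_0$. One $g_i$ is some $m_w$, and the others are propensity scores. Its *active levels* are the $r_i>s_0$ that remain after one largest level is deleted. The product is *affordable* if any $k$ active levels sum to at most $LB_k+O(1)$.

**Proposition 3.1 (Variance of an Affordable Product).** An affordable product has an unbiased estimator that is linear in the outcomes and has variance $O(\varepsilon^2)$.

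*Proof.* Split the sample into parts of size $n_i\asymp n$, one for each factor. Let $Z$ be the observable variable with regression $g_i$. On each cube $Q$ of level $r_i$, set

$$\hat g_i=\frac1{n_iF(Q)}\sum_{l\text{ in part }i}Z_l\,\mathbb I\{X_l\in Q\}.$$

By independence, $\langle\prod_i\hat g_i\rangle_U$ is unbiased. Regularity gives

$$
|\mathrm{Cov}(\hat g_i(x),\hat g_i(x'))|\lesssim n^{-1}+n^{-1}2^{dr_i}\,\mathbb I\{x,x'\text{ lie in one cube of level }r_i\}.
$$

The covariance of the products at $x$ and $x'$ is bounded by a constant times the sum of all nonempty products of these bounds. Average over $x,x'\in U$. In each term, the finest indicator has average $O(2^{-dr_i}/|U|)$, which cancels its own factor $2^{dr_i}$. Since $2^{ds_0}\le n$ and $|U|\asymp\varepsilon^{d/\gamma}$, the variance is at most a constant times

$$
\max_{k\ge0}\ n^{-k-1}\varepsilon^{-d/\gamma}2^{dLB_k}=\varepsilon^2. \qquad∎
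$$

### 3.2 An Estimating Equation Without Estimated Denominators

**Proposition 3.2 (Multiscale Decomposition).** Under Assumption 2.2, there is a linear combination $\Psi_U$ of at most $(\log n)^K$ affordable products, with known bounded coefficients, such that

$$
|\Psi_U-\langle g\theta\rangle_U|\lesssim\varepsilon(\log n)^K .
$$

The weight $g$ depends on the propensity scores but not on the responses, and $c\le g\le C$. The bound requires only that the responses and their $\beta$-Hölder seminorms be $O(1)$.

*Proof.* **Step 1: splitting the scales.** Let $s_1=\max\{s_0,\lceil LD_2\rceil\}$ and $x_*=1/\{\beta+(J-2)\alpha\}$. Define the switching level

$$
s_*=\begin{cases}s_1&\text{if }\alpha=0\text{ or }J=2,\\ \max\{s_0,\lceil Lx_*\rceil\}&\text{if }J\ge3\text{ and }0<2\alpha<\beta,\\ s_0&\text{if }J\ge3\text{ and }\beta\le2\alpha.\end{cases}
$$

Put $G=\prod_{w\le J}p_w^{[s_*]}$ and $H=(\prod_{w\le J}p_w^{[s_0]})^{K_1}$, where $K_1$ is a large fixed integer. Let $\tilde\mu_w^{[s]}=m_w^{[s]}/p_w^{[s]}$. Within a cube of level $s$, the covariance of $p_w$ and $\mu_w$ is $O(2^{-(\alpha+\beta)s})$. Hence $\tilde\mu_w^{[s_1]}=\mu_w^{[s_1]}+O(\varepsilon)$.

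For pairs $z_w=(p_w,m_w)$, define the multilinear form

$$
\Phi(z_1,\dots,z_J)=\sum_w\kappa_wm_w\prod_{v\ne w}p_v .
$$

Since $HG$ is constant on cubes of level $s_*$, telescoping gives

$$
\langle HG\theta\rangle_U=\big\langle H\Phi(z_1^{[s_*]},\dots,z_J^{[s_*]})\big\rangle_U+\sum_w\kappa_w\sum_{s_*<s\le s_1}\big\langle HG\,\Delta^s\tilde\mu_w\big\rangle_U+O(\varepsilon), \tag{3.2}
$$

where $\Delta^s\tilde\mu_w=\tilde\mu_w^{[s]}-\tilde\mu_w^{[s-1]}$.

**Step 2: the coarse term.** Suppose first that $\alpha=0$, $J=2$ or $s_*=s_0$. By (3.1), the first term of (3.2) is already a sum of affordable products. Take $g=HG$.

Otherwise, write $z_w^{[s_*]}=z_w^{[s_0]}+\sum_{s_0<r\le s_*}\Delta^rz_w$ and expand $\Phi$. Any $k\le J-2$ levels sum to at most

$$kLx_*+O(1)\le \frac{Lk}{\beta+k\alpha}+O(1).$$

By Proposition 2.1(i) and (3.1), only the terms $\Phi(\Delta^{r_1}z_1,\dots,\Delta^{r_J}z_J)$ need attention, and only for $k=J-1$. Let $r_w$ be a smallest of these $J$ levels. Keep the term if

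$$
\alpha\sum_{v\ne w}r_v+\beta r_w\le L, \tag{3.3}
$$

and discard it otherwise.

At every $x$, we have $\Delta^rm_v-\mu_v\Delta^rp_v=O(2^{-\beta r})$ and $\Delta^rp_v=O(2^{-\alpha r})$. Since $\beta>\alpha$, a discarded term equals $\theta\prod_v\Delta^{r_v}p_v+O(\varepsilon)$. Absorb these products into the weight:

$$
g=H\Big(G-\sum_{\text{discarded}}\prod_v\Delta^{r_v}p_v\Big).
$$

The sum is $O((\log n)^J2^{-\alpha Js_0})=o(1)$, so $c\le g\le C$.

For a kept term, let $r\le s_*$ be the largest level. Let $T\le(J-2)r$ be the sum of the $J-2$ levels other than $r$ and $r_w$. By (3.3) and $(J-2)(1-\tau)\ge\tau$,

$$
T+r_w\le\frac L\beta+(1-\tau)T-\tau r\le\frac L\beta+\{(J-2)(1-\tau)-\tau\}s_*=LD_J+O(1).
$$

So the kept terms are combinations of affordable products.

**Step 3: the fine terms.** These occur only if $\alpha>0$ and $J\ge3$. Fix $w$ and $s_*<s\le s_1$, suppress $w$, and put

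$$
N=\Delta^sm-\tilde\mu^{[s-1]}\Delta^sp=p^{[s]}\Delta^s\tilde\mu=O(2^{-\beta s}).
$$

The function $N$ averages to zero on each cube of level $s-1$. Therefore

$$
\langle HG\,\Delta^s\tilde\mu\rangle_U=-\Big\langle\frac{HG\,N\,\Delta^sp}{p^{[s]}p^{[s-1]}}\Big\rangle_U .
$$

Expand the two reciprocals in geometric series around $p^{[s_0]}$. The expansion variable is $O(2^{-\alpha s_0})$, so a bounded number of terms leaves an error $O(\varepsilon)$. Then write every propensity average as its base value plus increments. This yields polylogarithmically many terms of the form

$$
I=\Big\langle HE\,N\,\Delta^sp\prod_{i=1}^q\Delta^{y_i}p_{v_i}\Big\rangle_U,\qquad s_0<y_i\le s, \tag{3.4}
$$

where $E$ is a product of integer powers of the $p_v^{[s_0]}$. Put $V=\sum_iy_i$. Then $I=O(\varepsilon)$ unless

$$
(\alpha+\beta)s+\alpha V\le L. \tag{3.5}
$$

Discard $I$ if (3.5) fails. Otherwise, recenter it at the level

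$$
r=\max\big\{s_0,\ \min\{s-1,\ \lceil(L-2\alpha s-\alpha V)/\beta\rceil\}\big\}.
$$

Let $N'=\Delta^sm-\tilde\mu^{[r]}\Delta^sp$. If $r=s-1$, then $N'=N$. If $r<s-1$, replacing $N$ by $N'$ changes $I$ by $O(2^{-\beta r-2\alpha s-\alpha V})=O(\varepsilon)$. Now use the identity

$$
N'=\frac{p^{[r]}\Delta^sm-m^{[r]}\Delta^sp}{p^{[s_0]}}-N'\,\frac{p^{[r]}-p^{[s_0]}}{p^{[s_0]}} .
$$

Keep the contribution of the first fraction. In the second, change $N'$ back to $N$ at cost $O(\varepsilon)$, and write $p^{[r]}-p^{[s_0]}$ as a sum of increments. This produces $O(\log n)$ terms of the form (3.4) with $q+1$ in place of $q$. Repeat the procedure on each.

Because $y_i>s_0\gtrsim L$, condition (3.5) bounds $q$. The recursion therefore has bounded depth and polylogarithmically many terms, and all powers in $E$ are bounded. Choose $K_1$ so that $H$ cancels every negative power. Each kept contribution is then a combination of stable products, with active levels dominated by $s,y_1,\dots,y_q,r$.

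**Step 4: the fine terms are affordable.** Divide all levels by $L$ and omit the rounding errors, which are $O(1/L)$. Put $x=s/L$ and $x'=r/L$. Choose $k$ active levels. We may assume that $x$, the largest, is among them. Let $\Sigma$ be their sum, and let $T$ be the sum of those other than $x'$. By (3.5),

$$
\beta x+\alpha T\le1 .
$$

If $x'$ is not chosen, then $T\le kx$, so $\Sigma\le k/(\beta+k\alpha)$. If $x'$ is chosen, then $r>s_0$, $k\ge2$, and

$$
T\le(k-1)x,\qquad\alpha x+\alpha T+\beta x'\le1 .
$$

Suppose that $\beta>2\alpha$. When $x'$ is chosen,

$$
\Sigma\le\frac1\beta+(1-\tau)\min\Big\{(k-1)x,\frac{1-\beta x}\alpha\Big\}-\tau x. \tag{3.6}
$$

The right side increases up to $x=1/\{\beta+(k-1)\alpha\}$, where it equals $D_{k+1}$, and decreases afterwards. Together with Proposition 2.1(i) and (3.1), this settles $k\le J-1$. For $k\ge J$, use $x\ge x_*$. It gives $T\le(J-2)x_*\le D_J$, and it bounds (3.6) by $D_J$. Thus $\Sigma\le B_{J-1}\le B_k$.

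Suppose that $\beta\le2\alpha$. Then $k/(\beta+k\alpha)\le(k+1)D_2/2\le B_k$, which settles the case where $x'$ is not chosen. Also $x\le D_2$ by (3.5), and $x\ge1/(\rho d)\ge D_2/2$ because $s>s_0$. When $x'$ is chosen, $T-x\le(k-2)D_2$, and so

$$
\beta\Sigma\le1-(2\alpha-\beta)x+(\beta-\alpha)(T-x)\le\tfrac32\beta D_2+\tfrac{k-2}2\beta D_2 .
$$

Again $\Sigma\le B_k$. Let $\Psi_U$ be the sum of all kept contributions. ∎

### 3.3 The Upper Bound

**Theorem 3.1 (Attainable Rate).** Under Assumptions 2.1 and 2.2, $R_n(F)\lesssim n^{-\rho}(\log n)^K$ uniformly over regular $F$.

*Proof.* Let $\mathcal Q$ contain the polynomials in $x-x_0$ of degree at most $\lceil\gamma\rceil-1$ with coefficients bounded by $1+\|\kappa\|_1$. If $\gamma=\infty$, use degree zero. For $q\in\mathcal Q$, the outcome $Y-q(X)\mathbb I\{W=1\}/\kappa_1$ has contrast $\theta-q$.

Let $\hat\Psi_U(q)$ estimate $\Psi_U$ for this outcome, using Proposition 3.1. It is affine in the coefficients of $q$. Applying Propositions 3.1 and 3.2 to $Y$ and to each monomial gives

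$$
\mathbb E\,Z\lesssim\varepsilon(\log n)^K,\qquad Z=\max_U\sup_{q\in\mathcal Q}\big|\hat\Psi_U(q)-\langle g(\theta-q)\rangle_U\big| .
$$

Let $\hat q$ minimize $\max_U|\hat\Psi_U(q)|$, and set $\hat\theta=\hat q(x_0)$. The Taylor polynomial $q^*\in\mathcal Q$ of $\theta$ satisfies $|\theta-q^*|\lesssim\varepsilon$ on $\mathcal B$. Hence $f=\hat q-q^*$ satisfies $\max_U|\langle gf\rangle_U|\lesssim Z+\varepsilon$.

By regularity, the cubes $U$ of positive mass fill at least a fraction $c_0^2$ of $\mathcal B$. For polynomials of bounded degree, the supremum over a cube is at most a constant times the supremum over any subset of that relative volume (Brudnyi and Ganzburg, 1973). So $|f|\ge c\sup_{\mathcal B}|f|$ somewhere in one of these cubes.

The gradient of $f$ on $\mathcal B$ is at most $C\sup_{\mathcal B}|f|$ divided by the side of $\mathcal B$. For large $K_0$, therefore, $f$ has one sign and size at least $\frac c2\sup_{\mathcal B}|f|$ throughout that cube. Since $g\ge c$, we obtain $|f(x_0)|\lesssim Z+\varepsilon$. ∎

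## 4 A Two-Level Lower Bound

The lower bound perturbs $j=j^*$ arms. For $j\ge2$, put $t=\max(1,j-2)$ and fix the following objects:

- distinct numbers $b_1,\dots,b_j\in[-1,1]$ with sum zero, and $\Gamma(s)=\prod_{w\le j}(1+b_ws)$;
- a monic polynomial $P$ of degree $t$ with distinct roots in $(-1,1)$.

**Proposition 4.1 (Moment Matching on Two Curves).** Fix $M\ge t+2$. Let $\mathcal N$ contain the pairs $(k,l)$ with $k+l\le M$ and either $k<t$ or $l=0$. There are numbers $\pi_{kl}$ and $\zeta_0>0$ with the following property. For $|\eta|,|\zeta|\le\zeta_0$ and $0\le\delta\le1/2$, some law $Q_{\eta,\zeta}$ of $(\xi,y)\in[-1,1]^2$ is supported on the curve

$$
yP(\xi)=\eta\,\Gamma(\delta\xi) \tag{4.1}
$$

and satisfies $\mathbb E[\xi^ky^l]=\pi_{kl}+\zeta\,\mathbb I\{(k,l)=(t+1,0)\}$ for all $(k,l)\in\mathcal N$.

*Proof.* At $\eta=0$, the curve consists of one horizontal and $t$ vertical segments. The monomials indexed by $\mathcal N$ are linearly independent on it. Indeed, a combination that vanishes on $y=0$ has no terms with $l=0$. The coefficient of each remaining power of $y$ has degree below $t$ and has $t$ roots, so it is zero.

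We can therefore choose $|\mathcal N|$ points of the curve in $(-1,1)^2$, away from its crossings, whose evaluation matrix is invertible. Let $\pi_{kl}$ be the moments of the uniform law on these points.

The gradient of $yP(\xi)$ is nonzero at each point. By the implicit function theorem, each can be moved by $O(\eta)$ onto (4.1), uniformly in $\delta$. Solve the linear moment equations for the new weights. They remain positive for small $\eta$ and $\zeta$, and they sum to one because $(0,0)\in\mathcal N$. ∎

**Theorem 4.1 (Unimprovable Rate).** Under Assumptions 2.1 and 2.2, for every large $n$ there is a regular $F$ with $R_n(F)\gtrsim n^{-\rho}$. Consequently,

$$
n^{-\rho}\ \lesssim\ \sup_{F\text{ regular}}R_n(F)\ \lesssim\ n^{-\rho}(\log n)^K .
$$

*Proof.* Let the outcomes take values $\pm1$, and let $\vartheta>0$ be a small constant, chosen last. Put $\ell_0=\lfloor L/\gamma\rfloor$. Let $\psi$ be a smooth bump, rescaled to the window, that equals one on the level-$(\ell_0+1)$ cube containing $x_0$ and vanishes at distance $2^{-\ell_0-1}$ or more from that cube. If $\gamma=\infty$, take $\psi\equiv1$. Small multiples of $\varepsilon\psi$ have small $\beta$- and $\gamma$-Hölder seminorms.

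If $j=1$, take $F$ uniform and $p_w=1/\bar J$. Compare zero responses with $\kappa_1\mu_1=\vartheta\varepsilon\psi$. The Kullback–Leibler divergence is $O(\vartheta^2n\varepsilon^A)=O(\vartheta^2)$, which gives the result. Assume from now on that $j\ge2$.

**Step 1: the covariates.** Define the fine level $\ell_1=\lfloor L/(\beta+t\alpha)\rfloor$. Define the coarse level by $\ell_2=\lfloor(1-\tau)L/(\beta+t\alpha)\rfloor$ if $j\ge3$, and by $\ell_2=\ell_1$ if $j=2$. Put $h_i=2^{-\ell_i}$.

Proposition 2.1(ii) gives $nh_2^d\le n^{-c}$, whereas $nh_0^d\ge1$. So $\ell_0<\ell_2\le\ell_1$. Fix $M\ge t+2$ with $n(nh_2^d)^M\to0$.

Let $S$ contain the points whose binary digits in positions $\ell_0+1$, $\ell_1+1$ and $\ell_2+1$ agree with those of $x_0$ in every coordinate. Let $F$ be uniform on $S$. Its density is at most $8^d$, and each dyadic cube has mass zero or at least its volume, so $F$ is regular. Points of $S$ in different cubes of level $\ell_i$ are at least $h_i/2$ apart. Call the intersections of $S\cap\mathcal B$ with cubes of levels $\ell_1$ and $\ell_2$ the *fine* and *coarse cells*.

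**Step 2: the parameters.** Put $\delta=\vartheta h_1^\alpha$ and $a=\vartheta^2h_1^\beta$, so that $a\delta^t\asymp\vartheta^{t+2}\varepsilon$. Each coarse cell carries a number $\sigma\in[-1,1]$, with $\sigma=0$ if $j=2$. Each fine cell carries a point $(\xi,y)$ on (4.1). Write $\omega=y+\sigma\xi$.

In a fine cell, define $\mathsf m\in\mathbb R^j$ by the following identity of polynomials in $s$:

$$
\sum_{w\le j}\mathsf m_w\prod_{v\ne w}(1+b_vs)=a\,\delta^tP(s/\delta)\,(\omega-\sigma s/\delta). \tag{4.2}
$$

The right side has degree at most $j-1$. The $j$ products on the left form a basis of that space, because the $b_w$ are distinct. Since $\delta^tP(s/\delta)$ has bounded coefficients,

$$
\mathsf m=a\omega\,e+(a/\delta)\sigma\,e'
$$

for bounded vectors $e,e'$ that depend only on $\delta$. For $w\le j$, set

$$
p_w=\frac{1+b_w\delta\xi}{\bar J},\qquad\kappa_w\mu_w=\frac{\mathsf m_w}{1+b_w\delta\xi}.
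$$

For the other arms, and on $S\setminus\mathcal B$, set $p_w=1/\bar J$ and $\mu_w=0$. Evaluating (4.2) at $s=\delta\xi$ and using (4.1) gives

$$
\sum_w\kappa_w\mu_w=a\delta^t\,\frac{yP(\xi)}{\Gamma(\delta\xi)}=\eta a\delta^t\quad\text{on }S\cap\mathcal B .
$$

Also $\kappa_w\mu_w=(a/\delta)\sigma e'_w+O(a)$, and $a/\delta\asymp\vartheta h_2^\beta$ when $j\ge3$. By the separation of the cells, $\mu_w$ and $\delta\xi$ have Hölder seminorms $O(\vartheta)$ on $S$, of orders $\beta$ and $\alpha$.

Extend $\delta\xi$ and $\mu_2,\dots,\mu_j$ to the whole cube without increasing their bounds or seminorms. Then define $\mu_1$ by $\theta=\eta a\delta^t\psi$. Both assumptions hold for small $\vartheta$.

Given $X$ in a fine cell, the likelihood of $(W,Y)$ relative to the uniform law is $1+b_W\delta\xi+Y\mathsf m_W/\kappa_W$ for $W\le j$, and one otherwise. It lies in $[1/2,3/2]$. It is affine, with bounded coefficients, in

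$$
\delta\xi,\qquad a\omega,\qquad(a/\delta)\sigma. \tag{4.3}
$$

**Step 3: the priors.** The null prior has $\eta=0$, and the alternative has a small fixed $\eta>0$. Coarse cells are independent under both. If $j=2$, draw $(\xi,y)$ from $Q_{\eta,0}$.

If $j\ge3$, each coarse cell draws a pair $(\sigma,\zeta)$, and its fine cells then draw independently from $Q_{\eta,\zeta}$. Under the null, $\sigma$ is uniform on $[-1,1]$ and $\zeta=\pm\zeta_0$ is an independent fair sign. Under the alternative, their law has density $1+\eta\,u(\sigma)\,\mathrm{sign}(\zeta)$ relative to the null, where $u$ is a polynomial with mean zero. Both marginal laws are thus unchanged.

I choose $u$ to match $\mathbb E[\xi^{t+1-k}\omega^k]$ for $0\le k\le t+1$. By (4.1) and Proposition 4.1,

$$
\mathbb E[\xi^ty\mid\sigma,\zeta]=\text{constant}+\eta(E_0+E_1\zeta),
$$

where $E_0,E_1$ are bounded and depend only on $\delta$. Write $u_k=\mathbb E[u(\sigma)\sigma^k]$, with $\sigma$ uniform. Expand $\omega^k=(y+\sigma\xi)^k$. The terms with at least two factors $y$ are indexed by $\mathcal N$, so the difference between the priors is

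$$
\eta\zeta_0u_k+k\eta\big(E_0\,\mathbb E\sigma^{k-1}+\eta\zeta_0E_1u_{k-1}\big).
$$

Starting from $u_0=0$, set these differences to zero recursively. The resulting $u_k$ are bounded, so they are the moments of a bounded polynomial $u$ of degree at most $t+1$. For small $\eta$, the alternative density is positive.

**Step 4: comparing the mixtures.** Condition on the covariates, which have the same law under both priors. Consider a coarse cell with at most $M$ observations, and expand its likelihood into monomials in the variables (4.3).

If $j\ge3$, a monomial has the same expectation under both priors in each of three cases.

- Its degree in $(\xi,\omega)$ is at most $t$ in every fine cell. Its conditional expectation is then the same function of $\sigma$ alone.
- It involves only the variables $\xi$. Its conditional expectation is then the same function of $\zeta$ alone.
- It has total degree $t+1$ and involves only $(\xi,\omega)$ from one fine cell. This case is Step 3.

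Any other monomial requires $t+1$ observations in one fine cell and at least one further observation in the coarse cell. It also contains a factor $a\omega$ or $(a/\delta)\sigma$. Since $\beta>2\alpha$ gives $a\le a/\delta\le\delta$, its size is $O((a/\delta)\delta^{t+1})=O(a\delta^t)$.

If $j=2$, only the monomials $\xi^ky^l$ with $k,l\ge1$ are unmatched. They require two observations in one cell and have size $O(a\delta)$.

In both cases, the expected number of $j$-tuples of observations in the required position is

$$
O\big(n^j\varepsilon^{d/\gamma+dD_j}\big)=O(\varepsilon^{-2}).
$$

A cell with at most $M$ observations has likelihood at least $2^{-M}$. It contributes $O(a^2\delta^{2t})$ to the squared Hellinger distance if it contains such a tuple, and zero otherwise. The expected number of cells with more than $M$ observations is $O(n(nh_2^d)^M)=o(1)$.

Squared Hellinger distance is subadditive over independent cells, so it totals $O(\vartheta^{2t+4})+o(1)$. For small $\vartheta$, the mixtures are within total variation $1/2$. Their values of $\theta(x_0)$ differ by $\eta a\delta^t\asymp\varepsilon$, and Le Cam's inequality completes the proof. ∎

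**Remark 4.1.** As in Kennedy et al. (2024), the least favorable $F$ depends on $n$ and has gaps. The theorem does not assert the lower bound for each fixed $F$. It continues to hold when $F$ is unknown.

## 5 Finite-Sample Estimation and Inference Under Arbitrary Overlap

I now drop Assumption 2.2 and suppose that $\gamma\le1$ or $\gamma=\infty$. The *design* $\nu$ is the joint law of $(X,W)$. It may have atoms, and its propensity scores may vanish. Let $\mathcal P(\nu)$ contain the laws that satisfy Assumption 2.1 and whose design $\nu'$ obeys $\nu/2\le\nu'\le2\nu$. No constant in this section depends on $n$ or $\nu$, except where stated in Corollary 5.1.

**Definition 5.1 (Matched Sets and the Overlap Scale).** For $0<\epsilon\le1$, an *$\epsilon$-matched set* consists of one observation from each arm $1,\dots,J$. Their covariates must lie within $\epsilon^{1/\gamma}$ of $x_0$ and within $\epsilon^{1/\beta}$ of one another. Let $\hat M(\epsilon)$ be the largest number of disjoint such sets, and let $M_\nu(\epsilon)$ be its mean under $\nu$. The *overlap scale* is

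$$
\epsilon_n(\nu)=\inf\{\epsilon\in(0,1]:\epsilon^2M_\nu(\epsilon)\ge1\},\qquad\inf\emptyset=1 .
$$

Let $\hat\epsilon$ be the smallest $\epsilon\in\{1,\frac12,\frac14,\dots\}$ with $\epsilon^2\hat M(\epsilon)\ge1$. Choose a largest family of disjoint $\hat\epsilon$-matched sets without looking at the outcomes. Let $\hat\theta$ be the average of $\sum_w\kappa_wY_{i_w}$ over this family, where $i_w$ is the member from arm $w$. If there is no such $\epsilon$, put $\hat\epsilon=1$ and $\hat\theta=0$.

**Theorem 5.1 (Coverage and Length).** Under Assumption 2.1, with $\gamma\le1$ or $\gamma=\infty$, the interval

$$
\hat\theta\pm\Big(1+\|\kappa\|_1+\|\kappa\|_2\sqrt{2\log(2/\varphi)}\Big)\hat\epsilon
$$

covers $\theta(x_0)$ with probability at least $1-\varphi$, conditionally on $(X_i,W_i)_{i\le n}$. For every $n$ and $\nu$, uniformly over $\mathcal P(\nu)$,

$$
\mathbb E|\hat\theta-\theta(x_0)|\lesssim\mathbb E\hat\epsilon\lesssim\epsilon_n(\nu).
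$$

*Proof.* If no $\epsilon$ qualifies, use $|\theta(x_0)|\le\|\kappa\|_1$. Otherwise, the conditional bias is at most $(1+\|\kappa\|_1)\hat\epsilon$, and at least $\hat\epsilon^{-2}$ sets are averaged. Hoeffding's inequality gives the coverage, and the conditional variance gives the first risk bound.

A sample from $\nu'\ge\nu/2$ can be generated from a sample from $\nu$ by replacing each unit with probability $1/2$. A matched set survives with probability $2^{-J}$, so $M_{\nu'}\ge2^{-J}M_\nu$.

Deleting one unit lowers $\hat M$ by at most one, and it can do so for at most $J\hat M$ units. The Efron–Stein inequality therefore gives $\mathrm{Var}(\hat M)\le J\,\mathbb E\hat M$.

Write $\epsilon_n=\epsilon_n(\nu)$. If $2^{J+1}\epsilon_n>1$, the bound on $\mathbb E\hat\epsilon$ is trivial. Otherwise, take a dyadic $\epsilon\in(2^J\epsilon_n,2^{J+1}\epsilon_n]$. By monotonicity, $M_{\nu'}(\epsilon)\ge2^{-J}\epsilon_n^{-2}\ge2\epsilon^{-2}$. Chebyshev's inequality gives $\mathbb P\{\hat\epsilon>\epsilon\}\le2J\epsilon^2$, and so $\mathbb E\hat\epsilon\le\epsilon+2J\epsilon^2$. ∎

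**Theorem 5.2 (Optimality at Every Design).** Let $\gamma\le1$ or $\gamma=\infty$. For every $n$ and $\nu$, every estimator of $\theta(x_0)$ has maximal mean absolute error at least $c\,\epsilon_n(\nu)$ over $\mathcal P(\nu)$. Every interval with unconditional coverage at least $3/4$ on $\mathcal P(\nu)$ has maximal expected length at least $c\,\epsilon_n(\nu)$.

*Proof.* It suffices to find two priors on $\mathcal P(\nu)$ whose mixtures are within total variation $1/4$ and whose values of $\theta(x_0)$ differ by $c\,\epsilon_n(\nu)$. If $n<J$, two nearby constant values of $\mu_1$ suffice. Assume that $n\ge J$. Put $\epsilon=\epsilon_n(\nu)/2$ and $h=\epsilon^{1/\beta}$, and let outcomes take values $\pm1$.

**Step 1: cells.** Let $\psi(x)=(1-\|x-x_0\|/\epsilon^{1/\gamma})_+$, or $\psi\equiv1$ if $\gamma=\infty$. For $k\in\mathbb Z^d$, the functions $\prod_i(1-|2x_i/h-k_i|)_+$ form a partition of unity on open cubes of side $h$. Intersect these cubes with $\{\psi>0\}$ to get cells $Q$. Multiply the functions by $\psi$ to get bumps $\chi_Q$ with $\sum_Q\chi_Q=\psi$. The parity of $k$ divides the cells into $2^d$ colors, and cells of one color are disjoint.

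In each cell, relabel the $J$ arms so that $\lambda_w=100n\,\nu(Q\times\{w\})$ is nondecreasing. Let $j$ be the number of $\lambda_w\le1$, or $j=1$ if there are none. Put $\Omega_Q=\prod_{w\le j}\lambda_w$.

Split a sample from $\nu$ into $J$ groups of size $\lfloor n/J\rfloor$, and count the units of arm $w$ in $Q$ using group $w$ only. The counts $N_w$ are independent binomials with means $\asymp\lambda_w$. The Paley–Zygmund inequality gives $\mathbb P\{N_w\ge\mathbb EN_w/2\}\gtrsim\min(1,\lambda_w)$, so $\mathbb E\min_wN_w\gtrsim\Omega_Q$. Cells of one color supply disjoint matched sets. Hence

$$
\sum_Q\Omega_Q\lesssim M_\nu(\epsilon)<\epsilon^{-2}. \tag{5.1}
$$

**Step 2: priors.** Each cell with $j\ge2$ has variables $r_1,\dots,r_j$ and $v_1,\dots,v_{j-1}$. Under a reference law they are independent, with $r_w$ uniform on $[1-c_1,1+c_1]$ and $v_w$ uniform on $[-1,1]$. Choose $c_1$ so that $\{(1+c_1)/(1-c_1)\}^{2^d}\le2$.

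In every cell, put $v_j=0$, and put $v_0=0$ under the null and $v_0=\eta$ under the alternative. Let $u_w=v_{w-1}-v_w$ for $w\le j$. All other $u_w$ are zero, and all other $r_w$ are one. In the original labels, set

$$
\kappa_w\mu_w=\vartheta\epsilon\sum_Q\chi_Qu_{Q,w},\qquad\tilde\nu(dx,w)=\nu(dx,w)\prod_{Q\ni x}r_{Q,w}.
$$

The contrast is zero under the null and $\vartheta\eta\epsilon\psi$ under the alternative. For small $\vartheta$, normalizing $\tilde\nu$ gives a law in $\mathcal P(\nu)$.

Choose polynomials $R$ and $S=1+O(\eta)$ such that, under the reference law,

$$
\mathbb ER(r)=0,\qquad\mathbb E[R(r)r^k]=\mathbb Er^k\ \ (1\le k\le J),\qquad\mathbb E[S(v)q(v)]=\mathbb Eq(v+\eta)\ \ (\deg q\le2J).
$$

With $R_w=R(r_w)$ for $w<j$ and $R_j=0$, define

$$
\mathcal D=\sum_{i=1}^j(1-R_i)\prod_{w<i}R_wS(v_w).
$$

The sum telescopes to one when $S$ is replaced by one. Hence $\mathbb E[\mathcal D\mid r]=1$, and $\mathcal D=1+O(\eta)$ is positive for a small fixed $\eta$.

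Suppose for now that we observe a Poisson process with design intensity $100n\tilde\nu$, of total mass $\Lambda(r)$. Relative to the reference law, the null prior has density proportional to $e^{\Lambda(r)}$. The alternative has density proportional to $e^{\Lambda(r)}\prod_Q\mathcal D_Q$.

**Step 3: one cell.** Pass from the null to the alternative one color at a time, and condition on the variables of the other colors. Their law does not change at this step, because $\mathbb E[\mathcal D\mid r]=1$. Conditionally, cells of the current color are independent, because $\Lambda$ is additive over them. A cell with $j=1$ contributes $O(\vartheta^2\epsilon^2\Omega_Q)$ to the squared Hellinger distance directly.

Let $j\ge2$. The arms $w>j$ are unaffected. For the others, use as dominating law the Poisson process with this cell's $r_w$ set to one and with fair outcomes. Its total intensities are at most $2\lambda_w\le2$.

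The factor $e^{\Lambda(r)}$ cancels the exponential term in the likelihood. Up to a common constant, bounded above and below, the two mixture densities are therefore

$$
\mathbb E\Big[\mathcal D\prod_{w\le j}r_w^{k_w}f_w(v_{w-1}-v_w)\Big],
$$

with $\mathcal D$ replaced by one under the null. Here $k_w$ counts the observations in arm $w$. The polynomial $f_w$ is the product of their outcome likelihoods and has degree at most $k_w$.

Put $k=\sum_wk_w$. The null density is at least $c^{k+1}$. The two densities differ by at most $C^k\vartheta\epsilon$, since the terms without a factor $u_w$ agree.

Let $i$ be the first index with $k_i\notin\{1,\dots,J\}$, if there is one. I claim that the densities agree when $k_i=0$.

- The summands of $\mathcal D$ with index $i'<i$ contribute zero, because $\mathbb E[(1-R(r))r^{k_{i'}}]=0$.
- Those with $i'>i$ contribute zero, because $\mathbb ER(r_i)=0$.
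- In the remaining summand, the moments of the $r_w$ have their null values. Since $f_i=1$, the factors $S$ shift $v_1,\dots,v_{i-1}$ by $\eta$ within $f_1,\dots,f_{i-1}$ and affect nothing else. Together with $v_0=\eta$, this leaves all relevant differences $v_{w-1}-v_w$ as under the null.

This proves the claim. In every other configuration, either all $k_w\ge1$, or $k_1,\dots,k_{i-1}\ge1$ and $k_i>J$. Since $\lambda_1\le\dots\le\lambda_j\le1$, both cases give $\prod_w\lambda_w^{k_w}\le\Omega_Q$. The chi-square divergence in this cell is thus at most a constant times

$$
\vartheta^2\epsilon^2\Omega_Q\sum_{k_1,\dots,k_j}\frac{C^k}{k_1!\cdots k_j!}\lesssim\vartheta^2\epsilon^2\Omega_Q .
$$

**Step 4: conclusion.** By (5.1), each of the $2^d$ steps changes the mixture by $O(\vartheta)$ in total variation. Since $\Lambda\ge50n$, the process has fewer than $n$ points with probability below $1/20$. Otherwise, $n$ randomly selected points form an i.i.d. sample from the normalized law. For small $\vartheta$, the two mixtures of samples of size $n$ are within total variation $1/4$. Their values of $\theta(x_0)$ differ by $\vartheta\eta\epsilon$. ∎

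**Corollary 5.1 (Rare Treatments).** Let $\gamma\le1$ or $\gamma=\infty$, and let $n\ge J$. Suppose that $\nu(dx,w)$ is within fixed constant factors of $\pi_w\,dx$. Put $n_w=n\pi_w$, and suppose that $1\le n_1\le\dots\le n_J$. With constants depending also on those factors, the minimax risk over $\mathcal P(\nu)$ is of order

$$
\max_{1\le j\le J}\ (n_1n_2\cdots n_j)^{-1/\{2+d/\gamma+(j-1)d/\beta\}} .
$$

*Proof.* For each $j$, $\hat M(\epsilon)$ is at most the number of $j$-tuples from arms $1,\dots,j$ that satisfy the distance conditions. Hence

$$
M_\nu(\epsilon)\lesssim\min_j\ n_1\cdots n_j\,\epsilon^{d/\gamma+(j-1)d/\beta}.
$$

For the reverse bound, note that the region within $\epsilon^{1/\gamma}$ of $x_0$ contains at least $c\,\epsilon^{d/\gamma-d/\beta}$ disjoint cubes of side $\epsilon^{1/\beta}/4$. Apply the binomial calculation preceding (5.1) to each cube. Now solve $\epsilon^2M_\nu(\epsilon)\asymp1$ and use Theorems 5.1 and 5.2. ∎

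**Remark 5.1.** The term $j=1$ is the regression rate of the rarest arm. The term $j=J$ depends on the treatment frequencies only through their product, which is the weight in Karapakula's multivalued estimating equation. In the regime where that term dominates, the product weight therefore measures the information that any procedure can extract.
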